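# The General Policy Gradient Theorem Without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The general policy gradient theorem of Ciosek and Whiteson covers stochastic and deterministic policies, but presupposes a differentiable value function. Turning it into an actor update takes further smoothness. We remove both requirements. In an arbitrary Borel MDP, we assume only a bound on the difference quotients of the value function. We prove that, for almost every policy satisfying this bound, all the derivatives in the theorem exist and its integrand can be computed from the current critic. This holds when the occupancy measures are dominated, when the policy class can interpolate along an episode, or when the class is closed under localisation. In particular, the deterministic policy gradient of a time-limited return is exact for almost all weights of a sufficiently wide tanh network, in any Lipschitz MDP. Without a time limit, under a contraction condition, its error is exponentially small in the width. Some condition on the class is necessary: we give a piecewise linear MDP in which the deterministic policy gradient has the wrong sign on a whole interval of parameters.

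## 1 Introduction

An *actor-critic* method improves its policy while holding the critic fixed. A *policy gradient theorem* justifies this by showing that the resulting direction is the gradient of the return. Sutton et al. (2000) proved such a theorem for stochastic policy gradients (SPG), and Silver et al. (2014) for deterministic policy gradients (DPG). Ciosek and Whiteson (2018) derived both from a single *general policy gradient theorem*.

These results rely on smoothness that contacts, saturations and piecewise linear rewards do not provide. One might hope that Rademacher's theorem covers such problems, since Lipschitz functions are differentiable almost everywhere. However, the critic is differentiated only at states and actions that the policy itself selects. These can lie on a kink for every value of the parameters, and then the DPG formula can fail even though both of its sides exist.

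In this paper, we prove a general policy gradient theorem with no differentiability assumption on the dynamics, reward, policy or value functions. The main idea is to perturb the policy in directions that leave the past of a trajectory unchanged. In such directions the current state is fixed, so Rademacher's theorem applies. All remaining non-differentiability passes to the next state, where discounting or a time limit removes it.

We make three contributions. First, we prove the theorem, in which the existence of the derivatives is a conclusion. Second, we apply it to finite-width networks in non-smooth MDPs, including deterministic MDPs with a single initial state. Third, we show by examples that neither of its two hypotheses can be dropped.

## 2 Background

We consider an MDP with standard Borel state and action spaces $S$ and $A$, a bounded Borel reward $R$, a Borel transition kernel $p$, an initial distribution $p_0$ and a discount $\gamma\in(0,1)$. A policy has value functions $V$ and $Q$, return $J=\int dp_0\,V$ and occupancy measure $\rho=\sum_t\gamma^tp_t$, where $p_t$ is the law of $s_t$. We do not assume ergodicity.

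Writing $\nabla$ for the gradient in the policy parameters $\theta$, Theorem 1 of Ciosek and Whiteson (2018) states that

$$
\nabla J=\int d\rho(s)\,I_G(s),\qquad I_G(s)=\nabla V(s)-\int d\pi(a\mid s)\,\nabla Q(s,a).\tag{1}
$$

The proof treats $\nabla V$ as a bounded function. The journal version (Ciosek and Whiteson 2020) explicitly assumes that $V$ is continuously differentiable in $\theta$. Since $I_G$ involves the dependence of the critic on $\theta$, both versions need additional assumptions to obtain a usable update.

**Approximate limits.** A function $f$ on $\mathbb R^k$ has $\operatorname{ap\,lim\,sup}_{z\to0}f\le c$ if $\{f\le c+\varepsilon\}$ has Lebesgue density one at $0$ for every $\varepsilon>0$. Approximate continuity and approximate gradients are defined by using such limits in place of ordinary ones (Federer 1969). Every small $z$ lies within $o(|z|)$ of any given set of density one. Hence, for Lipschitz $f$ with $f(0)=0$,

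$$
\operatorname*{ap\,lim\,sup}_{z\to0}\frac{|f(z)|}{|z|}=\limsup_{z\to0}\frac{|f(z)|}{|z|}.\tag{2}
$$

In particular, an approximate gradient of a locally Lipschitz function is an ordinary gradient.

**Null sets and derivatives.** On a separable Banach space, *almost every* means almost every with respect to each Gaussian measure of full support (Phelps 1978). *Differentiable* means Hadamard differentiable: there is a bounded linear map $Df$ with $(f(w+hv_h)-f(w))/h\to Df\,v$ whenever $h\to0$ and $v_h\to v$. In finite dimensions, these notions reduce to Lebesgue-almost every and ordinary differentiability.

A Gaussian measure is equivalent to its translates by elements of its *Cameron–Martin space*, which is dense exactly when the measure has full support (Bogachev 1998). We also use the fact that projections of Borel sets are measurable for every completed Borel probability measure (Kechris 1995).

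## 3 Policy Fields

### 3.1 Main Definitions

Fix any Borel family of policies $\pi_u(\cdot\mid s)$, $u\in\mathbb R^n$, stochastic or deterministic. A *field* is a bounded Borel map $w:S\to\mathbb R^n$. It defines the policy that acts according to $\pi_{w(s)}(\cdot\mid s)$. A *policy class* $X$ is a closed separable linear space of fields, with the supremum norm, that contains the constants.

Taking $X$ to be the constants gives the setting of (1), with $w\equiv\theta$. Taking a span of features gives a linear actor.

Write $V_w,Q_w,\rho_w,J(w)$ for the quantities belonging to $w$, and $P_w$ for its state transition operator. The *frozen-critic objective* is

$$
q_w(s,u)=\int d\pi_{w(s)+u}(a\mid s)\,Q_w(s,a).
$$

Thus $q_w(s,0)=V_w(s)$, and the gradient of $q_w(s,\cdot)$ at zero is the update that an actor computes. For every field $v$, the Bellman equation gives

$$
V_{w+v}(s)=q_w(s,v(s))+\gamma P_{w+v}(V_{w+v}-V_w)(s).\tag{3}
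$$

This is the one-step form of the performance difference identity of Kakade and Langford (2002).

**Definition 1 (Calm Policy).** Fix a Borel weight $W:S\to[1,\infty)$. A field $w\in X$ is *calm* if $\int d\rho_w\,W<\infty$ and, for some $L<\infty$,

$$
|V_{w+v}(s)-V_w(s)|\le L\,W(s)\,\|v\|\qquad\text{for all }s\in S,\ v\in X.\tag{4}
$$

For constant fields, a bounded $\nabla V$ implies calmness with $W=1$. Calmness can also be read off the critic.

**Lemma 1 (Calm Critics).** *If $|q_w(s,u)-q_w(s,0)|\le L|u|$ for all $s,u$, then $\|V_{w+v}-V_w\|\le L\|v\|/(1-\gamma)$ for every field $v$, whether or not $v\in X$. Conversely, calmness with $W=1$ implies such a bound on $q_w$.*

*Proof.* By (3),
$$(1-\gamma P_{w+v})(V_{w+v}-V_w)=q_w(\cdot,v(\cdot))-q_w(\cdot,0).$$
The operator on the left has norm at most $2$, and its inverse has norm at most $1/(1-\gamma)$. For the converse, take $v$ constant. ∎

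Since $q_w$ is bounded, it suffices to check for a bound of this form when $|u|\le1$.

### 3.2 Conditions on the Policy Class

We need any one of the following conditions.

**(I) Dominated.** There is a $\sigma$-finite measure $\lambda$ with $\rho_w\ll\lambda$ for all $w\in X$.

**(II) Time-limited and interpolating.** The state space is $S_0\times\{0,\dots,N\}$. The second coordinate is a clock, which starts at $0$, advances by one at each step, and stays at $N$ with zero reward. Fields ignore the clock. Moreover, $X$ is *$N$-interpolating*: any values at up to $N$ distinct points of $S_0$ are attained by some field in $X$.

**(III) Local.** For every finite $F\subset S$ and $s\notin F$, there is $\chi:S\to[0,1]$ with $\chi(s)=1$, $\chi|_F=0$ and $\chi X\subset X$.

Condition (I) covers countable state spaces, transitions with densities and policies with densities. Conditions (II) and (III) require no noise at all. Condition (III) holds for $X=C(S,\mathbb R^n)$ when $S$ is a compact metric space, whatever the MDP.

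### 3.3 Relationship to Other Results

Silver et al. (2014) assume continuously differentiable rewards and transition densities. Cai, Pan, and Tang (2018) allow deterministic transitions, provided that they are continuously differentiable and satisfy a growth condition. Lan et al. (2022) treat reparameterised policies under smoothness assumptions. Bhandari and Russo (2024) obtain a frozen-critic formula for general policies, assuming continuous differentiability of a weighted one-step objective. Na and Lee (2026) work with Gaussian-smoothed value functions, whereas we differentiate the unsmoothed return.

Almost-everywhere arguments are familiar from perturbation analysis (Glasserman 1991) and non-smooth automatic differentiation (Bolte and Pauwels 2021; Lee, Park, and Aiken 2023). Those results differentiate a sample path or a program. They do not identify the result with a derivative of the true critic, and Example 2 shows that the two can differ.

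We borrow the Lipschitz extension step from the standard proof of Stepanov's theorem (Federer 1969), and the final summation from Ciosek and Whiteson (2018). Random state-dependent offsets, as in Corollary 5, were used for exploration by Rückstieß, Felder, and Schmidhuber (2008). To our knowledge, the comparison in Lemma 2 and the resulting theorem are new.

## 4 Analysis

### 4.1 General Policy Gradient Theorem

**Theorem 1 (General Policy Gradient Theorem Without Differentiability).** *Suppose that (I), (II) or (III) holds. Then almost every calm $w\in X$ has the following properties, where $D$ denotes the derivative in the field at $w$.*

1. *The return $J$ is differentiable. So is $V(s)$ for $\rho_w$-almost every $s$, and so is $Q(s,a)$ for $d\rho_w(s)\,d\pi_{w(s)}(a\mid s)$-almost every $(s,a)$.*

2. *For $\rho_w$-almost every $s$, the function $q_w(s,\cdot)$ has an approximate gradient $g_w(s)$ at zero, and for all $v\in X$,*
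$$
DV(s)\,v-\int d\pi_{w(s)}(a\mid s)\,DQ(s,a)\,v=g_w(s)\cdot v(s).
$$

3. *For all $v\in X$,*
$$
DJ\,v=\int d\rho_w(s)\;g_w(s)\cdot v(s).
$$

*In particular, taking $v$ constant, (1) holds and $I_G=g_w$ almost everywhere for $\rho_w$.*

*Proof.* Fix a Gaussian measure $\mu$ of full support, with Cameron–Martin space $H$. It suffices to treat the calm fields satisfying (4) for a fixed integer $L$. The fields violating (4) form a projection of a Borel set. Hence the fields under consideration contain a Borel set $C$ of the same $\mu$-measure, which we may assume is positive. Lemmas A–C are in the supplement.

**Step 1: A Lipschitz extension.** Choose a countable dense set $C_0\subset C$ and define

$$
U_w(s)=\min\Big\{\frac{\|R\|}{1-\gamma},\ \inf_{w'\in C_0}\big[V_{w'}(s)+LW(s)\|w-w'\|\big]\Big\}.
$$

This function is jointly Borel and $LW(s)$-Lipschitz in $w$. Applying (4) at $w'$ gives, for all $w\in X$,

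$$
0\le U_w(s)-V_w(s)\le2LW(s)\operatorname{dist}(w,C).
$$

Let $C^*$ be the Borel set of $w\in C$ with $\operatorname{dist}(w+hv,C)=o(h)$ for every $v\in X$. Apply Lemma A to the indicator of $C$, along countably many directions in $H$ that are dense in $X$. Since distance is Lipschitz, this shows that $\mu(C\setminus C^*)=0$.

For $w\in C^*$ and linear $T:\mathbb R^k\to X$, compactness of the unit sphere gives

$$
U_{w+Tz}(s)-V_{w+Tz}(s)=W(s)\,o(|z|),\quad\text{uniformly in }s.\tag{5}
$$

At such $w$, the function $V(s)$ is differentiable if and only if $U(s)$ is.

**Step 2: The defect.** For $f:\mathbb R^k\to\mathbb R$, let

$$
\delta(f)=\inf_{\ell\in\mathbb R^k}\limsup_{z\to0}\frac{|f(z)-f(0)-\ell\cdot z|}{|z|}.
$$

Then $\delta(f)=0$ exactly when $f$ is differentiable at zero. Define the *defect*

$$
e_w(s)=\sup\big\{\delta\big(z\mapsto U_{w+Tz}(s)\big):\ k\ge1,\ T:\mathbb R^k\to X\text{ linear},\ \|T\|\le1\big\}.
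$$

Because $U$ is Lipschitz, a fixed countable dense family of maps $T$ suffices. So $e$ is jointly Borel, and $0\le e_w\le LW$. A Lipschitz function that is differentiable along every finite-dimensional subspace is differentiable. Thus, for $w\in C^*$, the equality $e_w(s)=0$ says that $DV(s)$ exists.

Call $(w,s)$ *admissible* if $w\in C^*$ and $P_wW(s)<\infty$. The following lemma is proved in the supplement.

> **Lemma 2 (One-Step Comparison).** *Fix $s\in S$ and a Gaussian measure $\nu$ on $X$ with Cameron–Martin space $H_\nu$. Let $T:\mathbb R^k\to X$ and $B:\mathbb R^k\to H_\nu$ be linear, with $(Bz)(s)=(Tz)(s)$ for all $z$. The following hold for $\nu$-almost every $w$ with $(w,s)$ admissible.*
>
> *(a) $\delta\big(z\mapsto U_{w+Tz}(s)\big)\le\gamma\,\|T-B\|\,P_we_w(s)$.*
>
> *(b) Suppose that $k=n$, $(Bu)(s)=u$ and $e_w(s)=P_we_w(s)=0$. Then $q_w(s,\cdot)$ has an approximate gradient $g_w(s)$ at zero, and for all $v\in X$,*
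> $$DV(s)\,v-\gamma P_w[DV(\cdot)\,v](s)=g_w(s)\cdot v(s).\tag{6}$$

**Step 3: Directions that leave the past unchanged.** Call an admissible pair *bad* if either of two statements fails. The first is

$$
\begin{cases}
e_w(s)=0&\text{in case (I)},\\
P_we_w(s)=0\ \Longrightarrow\ e_w(s)=0&\text{in case (II)},\\
e_w(s)\le\gamma P_we_w(s)&\text{in case (III)}.
\end{cases}\tag{7}
$$

The second is that $e_w(s)=P_we_w(s)=0$ implies the conclusion of Lemma 2(b). The bad pairs form a Borel set, since derivatives are limits of sequences and approximate limits can be tested by averages over balls of radius $1/j$.

For finite $F\subset S$, let $H_F=\{v\in H:v|_F=0\}$. Say that $s$ is *new* for $F$ in the following situations:

- in case (I), when $F=\emptyset$;
- in case (II), when $|F|<N$ and the $S_0$-coordinate of $s$ does not occur in $F$;
- in case (III), when $s\notin F$.

Fix a new $s$ and a Gaussian measure $\nu$ with $H_\nu=H_F$. We claim that

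$$
\nu\{w:(w,s)\text{ is bad}\}=0.\tag{8}
$$

Given $T$ with $\|T\|\le1$, there is a linear $T':\mathbb R^k\to X$ such that $T'z$ equals $Tz$ at $s$ and vanishes on $F$. Take $T'=T$ in case (I), use interpolation in case (II), and take $T'=\chi T$ in case (III).

By Lemma B, there is $B:\mathbb R^k\to H_F$ with the same values at $s$ and $\|B-T'\|\le\varepsilon$. In the three cases, $\|T-B\|$ is at most $\varepsilon$, finite, and at most $1+\varepsilon$, respectively. Applying Lemma 2(a) to countably many $T$ and $\varepsilon$ gives (7). For the second statement, let $Tu$ be the constant field $u$ and apply Lemma 2(b). This proves (8).

**Step 4: Trajectories avoid bad pairs.** We show that, for $\mu$-almost every $w$, the pair $(w,s)$ is not bad for $\rho_w$-almost every $s$. In case (I), use (8) with $\nu=\mu$, Fubini's theorem for $\mu\otimes\lambda$, and $\rho_w\ll\lambda$.

In the other cases, draw $w$ from $\mu$ and run its policy. By Lemma C, the conditional law of $w$ given

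$$
\mathcal H_t=(s_0,w(s_0),\dots,s_{t-1},w(s_{t-1}),s_t)
$$

is Gaussian with Cameron–Martin space $H_F$, where $F=\{s_0,\dots,s_{t-1}\}$. By (8), a new state determined by $\mathcal H_t$ almost surely does not form a bad pair with $w$.

In case (III), every visited state is new at its first visit. In case (II), at the first visit to $x\in S_0$ before time $N$, all the finitely many states $(x,j)$ are new. States with clock $N$ never form bad pairs, because $V$ and $Q$ vanish there. So almost surely no pair $(w,s_t)$ is bad, and Fubini's theorem gives the assertion.

**Step 5: The defect vanishes.** Fix $w\in C^*$ outside the null set of Step 4. Since $\gamma\rho_wP_w\le\rho_w$, the pair $(w,s)$ is admissible for $\rho_w$-almost every $s$. Hence (7) holds $\rho_w$-almost everywhere.

It follows that $e_w=0$ almost everywhere. This is immediate in case (I). In case (II), it follows by backward induction from the states with clock $N$. In case (III), for every $t$,

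$$
\gamma^t\!\int dp_t\,e_w\le\gamma^{t+j}\!\int dp_{t+j}\,e_w\le L\gamma^{t+j}\!\int dp_{t+j}\,W\longrightarrow0\quad(j\to\infty),
$$

because $\int d\rho_w\,W<\infty$.

Thus $DV(s)$ exists, $P_we_w(s)=0$, and (6) holds, all for $\rho_w$-almost every $s$. By (4) and dominated convergence,

$$
DJ\,v=\int dp_0(s)\,DV(s)\,v,\qquad DQ(s,a)\,v=\gamma\int dp(s'\mid s,a)\,DV(s')\,v,
$$

the latter for almost every $(s,a)$. This proves parts 1 and 2. Integrating (6) against $\rho_w=p_0+\gamma\rho_wP_w$ proves part 3. ∎

**Observation 1 (Randomising a Subspace).** In case (II), suppose that (4) holds with $W=1$ and with $L$ uniform on each bounded subset of $X$. Let $X_0\subset X$ be finite-dimensional and $N$-interpolating. Then the conclusions hold for Lebesgue-almost every $w\in X_0$, in all directions $v\in X$.

Indeed, take $\mu$ to be a nondegenerate Gaussian measure on $X_0$, so that $H=X_0$. The proof used density of $H$ only twice. In Step 1, we can now take $C$ to be any open ball, so that $C^*=C$. In Step 3, interpolation provides $B$ directly in $H_F$.

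### 4.2 Stochastic and Deterministic Policies

From here on, $W=1$. We first express the integrand through evaluations of the current critic alone.

**Corollary 1 (Gaussian Quadrature).** *Under (I), (II) or (III), for almost every calm $w$ and $\rho_w$-almost every $s$,*

$$
I_G(s)=\lim_{\sigma\downarrow0}\frac1\sigma\,\mathbb E\big[Z\,q_w(s,\sigma Z)\big],\qquad Z\sim\mathcal N(0,I_n).
$$

*Proof.* The quotient $(q_w(s,\sigma Z)-q_w(s,0))/\sigma$ tends to $g_w(s)\cdot Z$ in probability. By Lemma 1, it is bounded by a multiple of $|Z|$. Multiply by $Z$ and take expectations. ∎

Theorem 1 recovers the SPG formula at almost every parameter. Let $X$ be the constants, and let $\pi_\theta(a\mid s)$ be a Borel density with respect to a probability measure $\zeta$. Assume that it is $K(s,a)$-Lipschitz in $\theta$, with $\sup_s\int d\zeta(a)\,K(s,a)<\infty$. Every $\theta$ is calm by Lemma 1, and the occupancy measure of the policy $\zeta$ verifies (I). The theorems of Rademacher and Fubini, with dominated convergence, give $g_\theta(s)=\int d\zeta(a)\,\nabla\pi_\theta(a\mid s)\,Q_\theta(s,a)$ almost everywhere.

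For deterministic policies, differentiability of the critic becomes a conclusion.

**Corollary 2 (Deterministic Policy Gradients with a Lipschitz Critic).** *Let $A=\mathbb R^d$ and let $\pi_u$ select the action $f(u,s)$, where $f$ is locally Lipschitz in $u$, uniformly in $s$. Assume (I), (II) or (III). For almost every $w$ such that $Q_w$ is Lipschitz in $a$, uniformly in $s$, the conclusions of Theorem 1 hold with $g_w(s)$ an ordinary gradient.*

*Moreover, at $\rho_w$-almost every $s$ where $f(\cdot,s)$ has a surjective derivative $G_s$ at $w(s)$, the critic is differentiable in $a$ at the selected action, and $g_w(s)=G_s^\top\nabla_aQ_w$.*

*Proof.* Lemma 1 gives calmness, and (2) makes the approximate gradient an ordinary one. Let $a=f(w(s),s)$ and let $G_s^+$ be a right inverse of $G_s$. Since $Q_w(s,\cdot)$ is Lipschitz,
$$Q_w(s,a+y)=q_w(s,G_s^+y)+o(|y|).$$
So $Q_w(s,\cdot)$ is differentiable at $a$, and the chain rule applies. ∎

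### 4.3 Wide Networks

Consider an MDP with a compact state space $S_0\subset\mathbb R^m$ and actions in $\mathbb R^d$. Call it *$K$-Lipschitz* if both $|R(x,a)-R(x',a')|$ and the 1-Wasserstein distance between $p(\cdot\mid x,a)$ and $p(\cdot\mid x',a')$ are at most $K(|x-x'|+|a-a'|)$. This includes deterministic Lipschitz dynamics. We use the deterministic actor

$$
\pi_\theta(x)=c_0+\sum_{i=1}^Mc_i\tanh(\alpha_i\cdot x+b_i),\qquad\theta=(c,\alpha,b).
$$

Let $J_N$ be the return over $N$ steps. Let $V^j$ and $Q^j$ be the value functions with $j$ steps left, so that $V^0=Q^0=0$.

**Corollary 3 (Exact Gradients for Wide Networks).** *Let $M\ge2N(m+1)+1$. In any $K$-Lipschitz MDP, with any $p_0$ and $\gamma$, for Lebesgue-almost every $\theta$,*

$$
\nabla J_N(\theta)=\sum_{t<N}\gamma^t\,\mathbb E\Big[\nabla\pi_\theta(x_t)^\top\,\nabla_aQ_\theta^{N-t}\big(x_t,\pi_\theta(x_t)\big)\Big].
$$

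*In particular, the gradient on the left exists, and the action gradients on the right exist almost surely.*

*Proof.* We use Theorem 3.3 of Amir et al. (2023). At width $2N(m+1)+1$ and for almost every $(\alpha,b)$, it states that integrating the vector $(\tanh(\alpha_i\cdot x+b_i))_i$ is injective on signed measures with at most $N$ atoms. Hence the feature vectors at up to $N$ distinct points are linearly independent. Extra units preserve this property.

Fix such $(\alpha,b)$. The space $X_0$ of actors obtained by varying $c$ is $N$-interpolating. Let $X$ be spanned by $X_0$ and the partial derivatives of these actors in $(\alpha,b)$. This is a finite-dimensional space of Lipschitz fields. Add a clock to the state, and let each field specify the action directly.

For a Lipschitz field $w$, put $\Lambda=\max\{1,K(1+\operatorname{Lip}w)\}$ and $r_w(x)=R(x,w(x))$. By induction,

$$
\operatorname{Lip}(P_w^tr_w)\le\Lambda^{t+1}.\tag{9}
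$$

So each $Q_w^j$ is Lipschitz in $a$, uniformly on bounded subsets of $X$. By Lemma 1, Observation 1 applies. Together with (2), it gives the action gradients and the formula for $DJ_N$ on $X$, for almost every $c$.

Finally, $\pi_{\theta+z}=\pi_\theta+Tz+o(|z|)$ in the supremum norm, where the linear map $T$ takes values in $X$. By Lemma 1 at $\pi_\theta+Tz$, the remainder changes $J_N$ by $o(|z|)$. The exceptional parameters form a Borel set, so Fubini's theorem completes the proof. ∎

Without a time limit, the actor ascends
$$\hat J_\theta(z)=\int d\rho_\theta(x)\,Q_\theta(x,\pi_{\theta+z}(x)).$$
Put $\kappa=\gamma\max\{1,K(1+\operatorname{Lip}\pi_\theta)\}$ and $G=\sup_x\|\nabla\pi_\theta(x)\|$.

**Corollary 4 (Exponentially Small Error).** *Let $M\ge2N(m+1)+1$. In any $K$-Lipschitz MDP, for almost every $\theta$ with $\kappa<1$,*

$$
\limsup_{z\to0}\frac{\big|J(\theta+z)-J(\theta)-\hat J_\theta(z)+\hat J_\theta(0)\big|}{|z|}\le\frac{2KG\,(N+1)\,\kappa^N}{(1-\kappa)^2}.
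$$

*Proof.* By (9), $Q_\theta-Q_\theta^j$ is $K\kappa^j/(1-\kappa)$-Lipschitz in $a$ for all $j\ge0$. Consider

$$
\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q_\theta(x_t,\pi_{\theta+z}(x_t))-Q_\theta(x_t,\pi_\theta(x_t))\big].
$$

Along trajectories of $\pi_{\theta+z}$, this equals $J(\theta+z)-J(\theta)$, by iterating (3). Along trajectories of $\pi_\theta$, it equals $\hat J_\theta(z)-\hat J_\theta(0)$.

In both sums, replace the critic at time $t$ by $Q_\theta^{\max(N-t,0)}$. The first sum becomes $J_N(\theta+z)-J_N(\theta)$. By Corollary 3 and dominated convergence, the two new sums differ by $o(|z|)$. Since $\gamma\le\kappa$, the replacement changes each sum by at most

$$
(G+o(1))\,|z|\,\frac K{1-\kappa}\sum_{t\ge0}\gamma^t\kappa^{\max(N-t,0)}\le(G+o(1))\,|z|\,\frac{K(N+1)\kappa^N}{(1-\kappa)^2}.\qquad∎
$$

### 4.4 Arbitrary Parameterisations

An arbitrarily small random offset gives an exact infinite-horizon result for any architecture, including ReLU networks.

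**Corollary 5 (Random Offsets).** *Let $S$ be a compact metric space, let $\pi_\theta$ be any Borel family of policies, and let $\xi$ be a Gaussian random element of $C(S,\mathbb R^n)$ with full support. Almost surely, the conclusions of Theorem 1 hold at $\theta+\xi$ for Lebesgue-almost every $\theta$ at which this field is calm.*

*Proof.* Draw $\theta$ from an independent standard normal distribution. Then $\theta+\xi$ is Gaussian with full support. Apply case (III) and Fubini's theorem. ∎

The offset is drawn once and then held fixed, so a deterministic policy remains deterministic.

## 5 Examples

In each example, $X$ consists of the constants and the policy selects $a=\theta\in(-1,1)$. The environment clips actions to $[-1,1]$.

**Example 1 (The derivatives need not exist).** Let the state record the past actions. An episode has two steps and pays $|a_0-a_1|$ at the second. Every policy is calm. Under the parameter $\theta_0$, the second state is $s=(\theta_0)$, where $V_\theta(s)=|\theta-\theta_0|$. Thus the integrand of (1) is undefined at a visited state for every $\theta_0$. The constants are 1-interpolating, so $N$-interpolation in (II) cannot in general be weakened to $(N-1)$-interpolation.

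**Example 2 (DPG can have the wrong sign).** Now let an episode have three steps, with final reward

$$
\operatorname{median}(a_0,a_1,a_2)-\tfrac12a_0.
$$

Every policy is again calm, and $J(\theta)=\gamma^2\theta/2$. Changing a single action does not change the median. Hence $Q_\theta(s_0,a)=\gamma^2(\theta-a/2)$, while $Q_\theta$ is constant in $a$ at the other visited states. For every $\theta\in(-1,1)$,

$$
\nabla J=\frac{\gamma^2}2,\qquad\int d\rho(s)\,\nabla\pi(s)\,\nabla_aQ(s,a)\big|_{a=\theta}=-\frac{\gamma^2}2.
$$

So calmness does not suffice without a condition on the class, even when all the derivatives in the DPG formula exist.

**Example 3 (Hölder continuity does not suffice).** Fix $\alpha\in(0,1)$. Let $f$ be the Cantor function of a self-similar Cantor set of dimension $\alpha$ in $[1/3,2/3]$, extended by $0$ on the left and $1$ on the right. It is $\alpha$-Hölder, and $f'=0$ almost everywhere.

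Draw all states independently and uniformly from $[0,1]$, and let $R(s,a)=f(s+a)$. Condition (I) holds, and $V_\theta(s)=f(s+\theta)+\gamma J(\theta)$ is uniformly $\alpha$-Hölder in $\theta$. For $|\theta|<1/3$,

$$
\nabla J=\frac{f(1+\theta)-f(\theta)}{1-\gamma}=\frac1{1-\gamma},\qquad I_G(s)=f'(s+\theta)=0\quad\text{for almost every }s.
$$

Thus (1) itself fails if the factor $\|v\|$ in (4) is weakened to $\|v\|^\alpha$.

**Example 4 (Approximate gradients are needed).** Take one non-terminal state. An irrational action $a$ pays $a$ and ends the episode. A rational action pays $(1-\gamma)a$ and returns to the state. Then $V_\theta=\theta$, so every policy is calm, and (I) holds. For small $u$, the difference $q_\theta(s,u)-q_\theta(s,0)$ is $u$ when $\theta+u$ is irrational and $(1-\gamma)u$ otherwise. Its approximate derivative at zero is $1$, but it has no ordinary derivative there.

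## 6 Conclusions

We proved that a bound on difference quotients suffices for the general policy gradient theorem at almost every policy, under any of three conditions on the policy class. The same hypotheses identify the integrand with the update that an actor computes from its critic. For deterministic actors in Lipschitz MDPs, sufficient width can therefore take the place of smooth dynamics.

The theorem does not certify an individual parameter value. It also leaves out policies that are not calm, which can occur in chaotic systems whose returns have no gradient (Wang, Herbert, and Gao 2023).

## References

Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

Bhandari, J., and Russo, D. 2024. Global optimality guarantees for policy gradient methods. *Operations Research*. arXiv:1906.01786.

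Bogachev, V. I. 1998. *Gaussian Measures*. American Mathematical Society.

Bolte, J., and Pauwels, E. 2021. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming* 188.

Cai, Q.; Pan, L.; and Tang, P. 2018. Deterministic policy gradients with general state transitions. arXiv:1807.03708.

Ciosek, K., and Whiteson, S. 2018. Expected policy gradients. *AAAI*. arXiv:1706.05374.

Ciosek, K., and Whiteson, S. 2020. Expected policy gradients for reinforcement learning. *JMLR* 21. arXiv:1801.03326.

Federer, H. 1969. *Geometric Measure Theory*. Springer.

Glasserman, P. 1991. *Gradient Estimation via Perturbation Analysis*. Kluwer.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Lan, Q.; Tosatto, S.; Farrahi, H.; and Mahmood, A. R. 2022. Model-free policy learning with reward gradients. *AISTATS*.

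Lee, W.; Park, S.; and Aiken, A. 2023. On the correctness of automatic differentiation for neural networks with machine-representable parameters. *ICML*. arXiv:2301.13370.

Na, H., and Lee, D. 2026. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228.

Phelps, R. R. 1978. Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific Journal of Mathematics* 77.

Rückstieß, T.; Felder, M.; and Schmidhuber, J. 2008. State-dependent exploration for policy gradient methods. *ECML PKDD*.

Silver, D.; Lever, G.; Heess, N.; Degris, T.; Wierstra, D.; and Riedmiller, M. 2014. Deterministic policy gradient algorithms. *ICML*.

Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*.

Wang, T.; Herbert, S.; and Gao, S. 2023. Fractal landscapes in policy optimization. *NeurIPS*. arXiv:2310.15418.

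## Supplement

We record three standard facts in the forms used above, and then prove Lemma 2. Gaussian measures here need not be centred or have full support.

## Proofs

**Lemma A (Typical Base Points).** *Let $\nu$ be Gaussian on $X$ and let $B:\mathbb R^k\to H_\nu$ be linear. If $f:X\to[0,\infty]$ is $\nu$-measurable, then $z\mapsto f(w+Bz)$ is approximately continuous at zero for $\nu$-almost every $w$. If $f:X\to\mathbb R$ is Lipschitz, this map is differentiable at zero for $\nu$-almost every $w$.*

*Proof.* For Borel $E\subset X$, Fubini's theorem gives

$$
\int d\nu(w)\,\operatorname{Leb}\{z:w+Bz\in E\}=\int dz\;\nu(E-Bz).
$$

The translates of $\nu$ by $Bz$ are equivalent to $\nu$. So $E$ is $\nu$-null if and only if its section $\{z:w+Bz\in E\}$ is Lebesgue-null for $\nu$-almost every $w$.

In the first statement, we may therefore replace $f$ by a Borel version. We may also make it bounded by composing with $\arctan$. In both statements, the set of base points where the conclusion fails is then Borel. Every section of that set is null, by Lebesgue's differentiation theorem in the first case and Rademacher's theorem in the second. ∎

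**Lemma B (Approximation with Prescribed Values).** *Let $H$ be a dense subspace of $X$, let $F\subset S$ be finite, and let $T:\mathbb R^k\to X$ be linear. For every $\varepsilon>0$, there is a linear $B:\mathbb R^k\to H$ with $\|B-T\|\le\varepsilon$ and $Bz=Tz$ on $F$ for all $z$.*

*Proof.* Let $\Gamma$ be restriction to $F$. The subspace $\Gamma H$ is dense in the finite-dimensional space $\Gamma X$, so the two are equal. Choose a linear right inverse $E:\Gamma X\to H$. Approximate $T$ by $B_0$ with values in $H$, and put $B=B_0+E\Gamma(T-B_0)$. Then $\Gamma B=\Gamma T$, and $B\to T$ as $B_0\to T$. ∎

**Lemma C (Conditioning on a Trajectory).** *Draw $w$ from a Gaussian measure with Cameron–Martin space $H$, and run its policy. Given $\mathcal H_t$, the law of $w$ is almost surely Gaussian with Cameron–Martin space $H_{\{s_0,\dots,s_{t-1}\}}$.*

*Proof.* The claim holds at $t=0$ because $s_0$ is independent of $w$. Assume it at time $t$, and call the conditional Cameron–Martin space $H'$.

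Given $\mathcal H_t$, evaluation at $s_t$ is a fixed continuous linear map of finite rank. Choose an orthonormal basis $(\phi_i)$ of $H'$ whose first $r$ vectors span the orthogonal complement of the kernel of this map. Conditionally, $w$ has the law of $\bar w+\sum_iZ_i\phi_i$, with independent standard normal $Z_i$ (Bogachev 1998, Section 3.5).

Observing $w(s_t)$ is equivalent to observing $Z_1,\dots,Z_r$. The remaining series is independent of these variables, and its Cameron–Martin space is $\{v\in H':v(s_t)=0\}$. Finally, $s_{t+1}$ is conditionally independent of $w$ given $\mathcal H_t$ and $w(s_t)$, so observing it does not change the conditional law. ∎

**Proof of Lemma 2.** With $s$ fixed, define the Borel function

$$
\Psi(w,v)=P_w(V_{w+v}-V_w)(s).
$$

*Moving the base point.* Fix a linear map $Y:\mathbb R^k\to X$. We claim that, for $\nu$-almost every $w$ and every $\ell\in\mathbb R^k$,

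$$
\operatorname*{ap\,lim\,sup}_{z\to0}\frac{|\Psi(w+Bz,Yz)-\ell\cdot z|}{|z|}\le\limsup_{z\to0}\frac{|\Psi(w,Yz)-\ell\cdot z|}{|z|}.\tag{10}
$$

For rational $\ell$ and integers $j\ge1$, put

$$
\Phi_{\ell,j}(w)=\sup_{0<|y|\le1/j}\frac{|\Psi(w,Yy)-\ell\cdot y|}{|y|}.
$$

Its strict superlevel sets are projections of Borel sets, so it is $\nu$-measurable. When $|z|\le1/j$, the quotient on the left of (10) is at most $\Phi_{\ell,j}(w+Bz)$. By Lemma A, the left side of (10) is therefore at most $\Phi_{\ell,j}(w)$, for all these $\ell$ and $j$ outside one null set. Let $j\to\infty$. Both quotients in (10) are 1-Lipschitz in $\ell$, so the inequality extends to all real $\ell$.

*Part (a).* Take $Y=T-B$. The fields $w+Tz$ and $w+Bz$ agree at $s$. Applying (3) with base point $w+Bz$ gives the exact identity

$$
V_{w+Tz}(s)=V_{w+Bz}(s)+\gamma\,\Psi(w+Bz,Yz).\tag{11}
$$

By Lemma A for $U(s)$, and by (5), the first term on the right is differentiable at $z=0$ for $\nu$-almost every $w\in C^*$.

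We next bound the right side of (10). Fix $\varepsilon>0$ and an enumeration of $\mathbb Q^k$. For each state $s'$, let $\ell(s')$ be the first vector such that

$$
\limsup_{z\to0}\frac{|U_{w+Yz}(s')-U_w(s')-\ell(s')\cdot z|}{|z|}\le\|Y\|\,e_w(s')+\varepsilon.
$$

Such a vector exists by the definition of the defect, after rescaling $Y$. The choice is Borel in $s'$, and $|\ell(s')|\le2L\|Y\|W(s')+\varepsilon$.

Since $P_wW(s)<\infty$, we may put $\bar\ell=P_w\ell(s)$ and apply the reverse Fatou lemma along any sequence $z\to0$. By (5), replacing $U$ by $V$ under the integral costs only $o(|z|)$. Hence

$$
\limsup_{z\to0}\frac{|\Psi(w,Yz)-\bar\ell\cdot z|}{|z|}\le\|Y\|\,P_we_w(s)+\varepsilon.
$$

Combining this with (10), (11) and (5), we find a vector $\ell'$ with

$$
\operatorname*{ap\,lim\,sup}_{z\to0}\frac{|U_{w+Tz}(s)-U_w(s)-\ell'\cdot z|}{|z|}\le\gamma\big(\|Y\|\,P_we_w(s)+\varepsilon\big).
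$$

The numerator is Lipschitz in $z$, so (2) turns this into an ordinary upper limit. Letting $\varepsilon\to0$ proves (a).

*Part (b).* By hypothesis, $DV(s)$ exists, and $DV(s')$ exists for $P_w(s,\cdot)$-almost every $s'$. Denote the left side of (6) by $I(v)$. It is linear in $v$.

Rearranging (3) gives

$$
q_w(s,u)=V_{w+Bu}(s)+\gamma\,\Psi(w+Bu,-Bu).
$$

By (4) and dominated convergence,

$$
\Psi(w,-Bu)=-P_w[DV(\cdot)\,Bu](s)+o(|u|).
$$

Now apply (10) with $Y=-B$. It shows that $q_w(s,\cdot)$ has approximate derivative $u\mapsto I(Bu)$ at zero. Write this derivative as $g_w(s)\cdot u$.

If $v(s)=0$, then (3) reads $V_{w+hv}(s)-V_w(s)=\gamma\Psi(w,hv)$. Dividing by $h$ and letting $h\to0$ gives $I(v)=0$. For general $v$, the field $v-B(v(s))$ vanishes at $s$. Therefore

$$
I(v)=I\big(B(v(s))\big)=g_w(s)\cdot v(s),
$$

which is (6). ∎
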